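# The storage capacity of a strong pattern of degree d ≥ 2 in a Hopfield network is (d − 1)²

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the storage capacity of a stochastic Hopfield network for a strong, that is multiply stored, pattern of any fixed degree $d\ge2$. The patterns are independent, unbiased and binary. The other patterns are simple, except possibly for a fixed number of degree less than $d$. We call the strong pattern retrievable if an extensive free energy barrier separates some range of positive overlaps from overlap zero. At load $\alpha>0$ and temperature $T\ge0$, this happens if and only if $T<d$ and $\alpha<(d-1)^2$. In this region the equilibrium states have a macroscopic overlap with the pattern. Outside it the free energy is monotone in the overlap, so there is not even a metastable retrieval state. This replaces Edalat's bound $\alpha_c(d)>0.138\,d^2$, which assumes replica symmetry, by an exact value. For $d\ge3$ it exceeds the zero temperature replica symmetric threshold by the factor $\pi/2$. The proof builds on the recent variational formula for the Hopfield free energy and on Lopatto's inequalities for the Parisi equation.

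## 1 Introduction: Repeated storage and the square law

A Hopfield network [13] can store the same pattern several times. Edalat and Mancinelli [11] called such a pattern *strong*, called its multiplicity its *degree*, and proposed it as a model of deeply learned behaviour. The basic quantitative question is how large a load $\alpha$ of other patterns, per neuron, a pattern of degree $d$ can withstand.

Edalat [10] found that the critical temperature of a strong pattern is $d$ at vanishing load. For a single strong pattern at zero temperature he derived the square law $\alpha_c(d)>0.138\,d^2$, where $0.138$ is the replica symmetric capacity for simple patterns [2]. That derivation takes the overlaps to be independent and Gaussian, which amounts to replica symmetry. Karandashev, Kryzhanovsky and Litinskii [15] studied the same zero temperature equations, whose threshold is $\frac2\pi(d-1)^2$ for $d\ge3$. Classical rigorous work, such as [12, 17], gives bounds on the capacity for simple patterns.

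Ali, Boursier, Chen, Ho, Issa and Mourrat [1] recently proved a variational formula for the free energy of the Hopfield model with equal weights; see also [4, 5]. It is an optimisation over probability measures and does not by itself locate a retrieval threshold. The closest exact threshold that we know concerns the Sherrington–Kirkpatrick (SK) model with a ferromagnetic interaction. There Toulouse [21] predicted that the boundary between the spin glass and the ferromagnet is vertical. Pei [19] proved this, using a reduction of Dey and Kang [9] and Lopatto's theorem on the Parisi measure [16].

We show that a pattern of fixed degree $d\ge2$ is retrievable, in the sense of Definition 2.1, exactly when
$$T<d\quad\text{and}\quad\alpha<(d-1)^2 .$$
Thus the critical temperature of [10] persists up to the capacity, and the capacity does not depend on the temperature below $d$. We assume no replica symmetry. We also allow a fixed number of other strong patterns of smaller degree; several strong patterns at positive load were left open in [10].

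The proof has two halves. For retrieval we follow the strategy of Toulouse and Pei and bound the susceptibility of the spin glass phase from below. This needs a sharper consequence of Lopatto's covariance identity than the SK model does, and an estimate that is uniform as $T\to0$. For the converse we must exclude a discontinuous transition, such as the one predicted for $d=1$. We do this with an inequality for a scalar Gaussian channel, and this is where $d\ge2$ is used.

To pass from binary to Gaussian patterns we will use the following concentration inequality.

**Theorem 1.1** (Talagrand [20]). *There are absolute constants $c_1,C_1>0$ with the following property. If $\Xi:\mathbb R^k\to\mathbb R$ is convex and $L$-Lipschitz and $\varepsilon$ is uniform on $\{\pm1\}^k$, then $\Pr(|\Xi(\varepsilon)-\mathrm E\,\Xi(\varepsilon)|>t)\le C_1e^{-c_1t^2/L^2}$.* □

## 2 Mean field theory without replica symmetry

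The network has states $\sigma\in\{\pm1\}^N$. It stores $p$ independent uniform patterns $\xi^\mu\in\{\pm1\}^N$, where $p/N\to\alpha\in(0,\infty)$. Their degrees are fixed real numbers satisfying, for some fixed $n$,
$$d:=d_1>d_\mu\ge1\quad(\mu\ge2),\qquad d_\mu=1\quad(\mu>n).$$
The couplings are $w_{ij}=\frac1N\sum_\mu d_\mu\xi_i^\mu\xi_j^\mu$ for $i\ne j$. Up to an additive constant, the energy is
$$H(\sigma)=-\frac N2\sum_\mu d_\mu m_\mu^2,\qquad m_\mu=\frac{\xi^\mu\cdot\sigma}{N}.$$
Glauber dynamics at temperature $T=1/\beta$ has stationary measure proportional to $e^{-\beta H}$.

An *interval* will mean a closed subinterval of $[-1,1]$ of positive length. Write $\mathrm{Av}$ for $2^{-N}\sum_\sigma$ and $\mathrm{Av}_I$ for $2^{-N}\sum_{\sigma:\,m_1\in I}$. With the sign chosen so that larger values are more likely, the free energy of an interval is
$$f_N(I)=\frac TN\log\mathrm{Av}_I\,e^{-\beta H}.$$
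At $T=0$ we put $f_N(I)=\max_{m_1\in I}(-H/N)$. Showing the temperature as a superscript, we have
$$f_N^0(I)-T\log2\le f_N^T(I)\le f_N^0(I).\tag{1}$$

**Definition 2.1.** The pattern $\xi^1$ is *retrievable* if there are $\delta>0$ and intervals $I,I'\subset[0,1]$ with $\max I\le\min I'$ such that $f_N(I')\ge f_N(I)+\delta$ with probability tending to one.

This covers both equilibrium and metastable retrieval. At $T=0$ it includes the energy barriers of Newman [17]. We set
$$\kappa=\max\{T,\,1+\sqrt\alpha\},$$
so that $d>\kappa$ means $T<d$ and $\alpha<(d-1)^2$. In all the lemmas, and in Theorem 2.2, we take $T>0$.

**The variational formula.** Let $G$ be a $p\times N$ standard Gaussian matrix, independent of the patterns. For a finitely supported sequence $u=(u_1,u_2,\dots)$ put
$$F_N(u)=\frac TN\,\mathrm E\log\mathrm{Av}\exp\beta\Big(\frac{|G\sigma|^2}{2N}+\sum_\mu u_\mu\,\xi^\mu\cdot\sigma\Big).$$
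The field on each neuron has the law of $Y_u=\sum_\mu u_\mu\varepsilon_\mu$, where the $\varepsilon_\mu$ are independent uniform signs. We write $u=(h,v)$ with $v=(u_\mu)_{\mu\ge2}$. Throughout, $Z$ is an independent standard Gaussian variable.

Let $\rho>0$, and let $\gamma:[0,\rho]\to[0,\beta]$ be nondecreasing, right continuous and equal to $\beta$ near $\rho$. Put $\lambda(t)=\int_t^\rho\gamma$, and let $\Phi$ solve the Parisi equation
$$\Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad\Phi(\rho,x)=T\log\cosh\beta x .$$
For a random field $Y$ define
$$\mathcal P(\rho,\gamma;Y)=\mathrm E\,\Phi(0,Y)+\frac\alpha2\int_0^\rho\Big(\frac1{\lambda(t)}-\frac T{\rho-t}\Big)dt-J(\rho),$$
where $J(\rho)=\frac\rho2-\frac{\alpha T}2\big(1+\log\frac\rho{\alpha T}\big)\ge0$.

**Theorem 2.2** ([1]). *The minimum $\mathcal F(\rho,u)=\min_\gamma\mathcal P(\rho,\gamma;Y_u)$ is attained at a unique $\gamma$, which equals $\beta$ on $[\beta^2\rho^2/(\alpha+\beta^2\rho),\rho]$. Moreover:*

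*(a) $F_N(u)\to F(u):=\max_{\rho>0}\mathcal F(\rho,u)$.*

*(b) With $d\omega$ the uniform probability on the unit sphere of $\mathbb R^p$,*
$$\frac TN\,\mathrm E\log\mathrm{Av}\int\exp\beta\Big(\sqrt\rho\;\omega\cdot G\sigma+\sum_\mu u_\mu\,\xi^\mu\cdot\sigma\Big)d\omega\ \to\ \mathcal F(\rho,u)+J(\rho).\qquad\square$$

The first sentence and part (a) are [1, Theorem 1.3], with $\rho=\alpha Tr^2$, $\gamma(t)=\beta\zeta([0,t/\rho])$ and $y=\sqrt\beta\,u$. Part (b) is the fixed radius limit from which (a) is derived in [1, Sections 3–5]. We need (b) only to exclude metastable states, in Lemma 4.3.

Let $X$ solve $dX_t=\gamma(t)\Phi_x(t,X_t)\,dt+dw_t$ with $X_0=Y$ and $w$ a Brownian motion. Put $\Gamma(t)=\mathrm E\,\Phi_x(t,X_t)^2$. We use the following known facts.

**(P1)** $\Phi$ is even in $x$, and $0<\Phi_{xx}\le\beta$. Its spatial derivatives of positive order are bounded and continuous, and depend continuously on $\gamma\in L^1$. Also $\Gamma'(t)=\mathrm E\,\Phi_{xx}(t,X_t)^2$. See [16, Section 2].

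**(P2)** $\mathrm E\,\Phi(0,Y)$ is convex in $\gamma$, and its derivative in the direction $\tilde\gamma-\gamma$ is $\frac12\int(\tilde\gamma-\gamma)\Gamma$. See [3, 14].

**(P3)** At a time with $\gamma(t)>0$, set
$$z=-\frac{\Phi_{xxx}}{2\Phi_{xx}},\qquad Q=z_x-\gamma\Phi_{xx},\qquad R=z^2+\gamma\Phi_{xx}-2Q .$$
These functions are bounded in $x$, and for $x\ge0$ they satisfy $z\ge\gamma\Phi_x$, $Q\ge0$ and $R_x\ge0$. This is [16, Proposition 3.1], rescaled. By continuity in $\gamma$, it follows that $\Phi_{xxx}\le0$ for $x\ge0$ at all times.

We will often shift $\gamma$. Define $\gamma^\epsilon$ on $[0,\rho+\epsilon]$ to be $0$ before time $\epsilon$ and $\gamma(t-\epsilon)$ afterwards. The definition of $\mathcal P$ gives
$$\mathcal P(\rho+\epsilon,\gamma^\epsilon;Y)=\mathcal P(\rho,\gamma;Y+\sqrt\epsilon Z)+\frac\epsilon2\Big(\frac\alpha{\lambda(0)}-1\Big).\tag{2}$$

The next lemma gives the mean field equations.

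**Lemma 2.3.** *The function $\mathcal F$ is continuously differentiable. Let $\gamma$ be the minimiser at $(\rho,u)$, and let $\mathcal S\subset[0,\rho)$ be the support of the measure with distribution function $\gamma$. Put*
$$\chi=\mathrm E\,\Phi_{xx}(0,Y_u),\qquad\Delta(t)=\Gamma(t)-\alpha\int_0^t\lambda^{-2}.$$
*Then $\Delta=0$ and $\Delta'\le0$ on $\mathcal S$, and*
$$\partial_{u_\mu}\mathcal F=\mathrm E\,\varepsilon_\mu\Phi_x(0,Y_u),\qquad2\,\partial_\rho\mathcal F=\chi+\frac\alpha{\lambda(0)}-1.\tag{3}$$

*Proof.* By (P2), the derivative of $\mathcal P$ in the direction $\tilde\gamma-\gamma$ is $\frac12\int(\tilde\gamma-\gamma)\Delta$, and it is nonnegative. Taking $\tilde\gamma=\beta1_{[s,\rho]}$ shows that every point of $\mathcal S$ maximises $s\mapsto\int_0^s\Delta$ on $[0,\rho)$. This gives $\Delta=0$ and $\Delta'\le0$ at positive points of $\mathcal S$. If $0\in\mathcal S$, it gives $\Gamma(0)=\Delta(0)\le0$. Then $\Delta(0)=0$, and hence $\Delta'(0)\le0$.

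Now parametrise $\gamma$ by the probability measure $\zeta$, as above. For fixed $\zeta$, the integral term of $\mathcal P$ does not depend on $\rho$, and $\partial_\rho\mathrm E\,\Phi(0,Y_u)=\frac\beta2\big(1-\int\Gamma(\rho s)\,\zeta(ds)\big)$. So the derivatives of $\mathcal P$ in $\rho$ and $u$ are jointly continuous. The minimiser is unique and locally stays in a compact set. Danskin's envelope theorem gives the differentiability of $\mathcal F$ and the first identity in (3).

Let $e=\chi+\alpha/\lambda(0)-1$. By (2),
$$\mathcal F(\rho+\epsilon,u)\le\mathcal F(\rho,u)+\epsilon e/2+o(\epsilon).$$
Next use the trial function $\gamma(\cdot+\epsilon)$ on $[0,\rho-\epsilon]$. Since $\Phi_t\le-\frac12\Phi_{xx}$, it gives
$$\mathcal F(\rho-\epsilon,u)\le\mathcal F(\rho,u)-\epsilon e/2+o(\epsilon).$$
Hence $2\partial_\rho\mathcal F=e$. □

**From binary to Gaussian patterns.** The idea of keeping a few binary patterns as fields and making the others Gaussian is from [1, 4]. We need a version with weights and with a constraint on $m_1$. Define $\mathrm{cost}(v)=\sum_{\mu\ge2}u_\mu^2/(2d_\mu)$ and
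$$g_N(I,v)=\frac TN\,\mathrm E\log\mathrm{Av}_I\exp\beta\Big(\frac{Nd}2m_1^2+\frac{|G\sigma|^2}{2N}+\sum_{\mu\ge2}u_\mu\,\xi^\mu\cdot\sigma\Big).$$
By coupling the fields, $g_N$ and $F_N$ are 1-Lipschitz functions of the law of the field, for the Wasserstein distance $W_1$.

**Lemma 2.4.** *For every interval $I$ and every $\eta>0$, with probability tending to one,*
$$\sup_v\big[\liminf_Ng_N(I,v)-\mathrm{cost}(v)\big]-\eta\ \le\ f_N(I)\ \le\ \sup_v\big[\limsup_Ng_N(I,v)-\mathrm{cost}(v)\big]+\eta .$$

*Proof.* By flipping neurons we may take $\xi^1=(1,\dots,1)$. Put $y_\mu=\sqrt N\,m_\mu$. Let $\mathcal A$ be the set of matrices $(\xi_i^\mu)_{\mu\ge2}$ of operator norm at most $b\sqrt N$. For a suitable $b=b(\alpha)$, its complement has exponentially small probability. On $\mathcal A$ we have $\sum_{\mu\ge2}y_\mu^2\le b^2N$ for all $\sigma$.

Fix $K>0$. Choose a smooth even function $\theta$ equal to $y^2/2$ on $[-K,K]$, with $\theta''$ compactly supported and $0\le\theta''\le1$. For $\{2,\dots,n\}\subset\Lambda\subset\{2,\dots,p\}$ and $v\in\mathbb R^\Lambda$ let
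$$\Xi(\Lambda,v)=\frac TN\log\mathrm{Av}_I\exp\beta\Big(\frac{Nd}2m_1^2+\sum_{\mu\ge2,\ \mu\notin\Lambda}\theta(y_\mu)+N\sum_{\mu\in\Lambda}u_\mu m_\mu\Big).$$

*Concentration.* The function $\Xi$ is convex in the entries of the matrix. On $\mathcal A$ its gradient has norm at most $(b+|v|)/\sqrt N$. The supremum of its tangent planes at points of $\mathcal A$ is convex, has this Lipschitz constant everywhere, and agrees with $\Xi$ on $\mathcal A$. Both functions are polynomially bounded on the cube, so their means differ by $o(1)$. For bounded $|v|$ and large $N$, Theorem 1.1 gives
$$\Pr\big(\mathcal A\cap\{|\Xi-\mathrm E\,\Xi|>\eta\}\big)\le C_1e^{-c_2\eta^2N},\tag{4}$$
with $c_2>0$ independent of $K$ and $\Lambda$.

*Means.* The third derivative of $\Xi$ in an entry $\xi^\mu_i$ with $\mu\notin\Lambda$ is $O_K(N^{-5/2})$. By Lindeberg's method [6], making all these entries Gaussian changes $\mathrm E\,\Xi$ by $O_K(N^{-1/2})$. Since $\theta\le y^2/2$, we get
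$$\mathrm E\,\Xi(\Lambda,v)\le g_N(I,v)+o(1)\quad\text{uniformly in }(\Lambda,v).\tag{5}$$

For the reverse inequality, sample $\sigma$ from the Gibbs measure defining $g_N$, and put $y=G\sigma/\sqrt N$. After averaging over the disorder, the law of $y$ is rotation invariant, and $|y|\le\|G\|$. Hence $\mathrm E\,y_\mu^4=O(1)$. Jensen's inequality and the bound $y^2/2-\theta(y)\le y^4/(2K^2)$ then give, for fixed $\Lambda$,
$$\mathrm E\,\Xi(\Lambda,v)\ge g_N(I,v)-O(K^{-2})-o(1).\tag{6}$$

*Conclusion.* We have the identity
$$\frac{d_\mu m_\mu^2}2=u_\mu m_\mu-\frac{u_\mu^2}{2d_\mu}+\frac{(u_\mu-d_\mu m_\mu)^2}{2d_\mu}.\tag{7}$$
It gives $f_N(I)\ge\Xi(\Lambda,v)-\mathrm{cost}(v)$. The lower bound now follows from (4) and (6), with $K$ large.

For the upper bound, work on $\mathcal A$. Given $\sigma$, let $\Lambda$ consist of $2,\dots,n$ and the indices $\mu\ge2$ with $|y_\mu|>K$. Then $|\Lambda|\le n+b^2N/K^2$. Choose $v$ within distance $\eta$ of $(d_\mu m_\mu)_{\mu\in\Lambda}$, from a fixed $\eta$-net of the ball of radius $db$ in $\mathbb R^\Lambda$. The number of possible pairs $(\Lambda,v)$ is at most $e^{\iota N}$ for large $N$, where $\iota\to0$ as $K\to\infty$. By (7),
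$$f_N(I)\le\max_{(\Lambda,v)}\big[\Xi(\Lambda,v)-\mathrm{cost}(v)\big]+\eta^2/2+T\iota .$$
Take $K$ so large that $\iota<c_2\eta^2$ and $T\iota<\eta$, and apply (4), a union bound and (5).

Finally, the pairs consisting of the law of $Y_{(0,v)}$ and the number $\mathrm{cost}(v)$, for $|v|\le db$, form a totally bounded set. So, with an error $\eta$, the maximum can be taken over a finite set of $v$ that does not depend on $N$. As $\eta$ is arbitrary, the upper bound follows. □

## 3 Retrieval of a strong pattern with noise: $d>\kappa$

We show that a small field $h$ raises the free energy by at least $h^2/(2\kappa)$, to leading order. By (7), the strong pattern creates such a field at the cost $h^2/(2d)$.

The functions used in the next proof, and the identity (10), are Lopatto's [16, (1.15)]. He uses them to show that $\Gamma''$ can only cross zero upwards. We need more, so we give the calculation.

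**Lemma 3.1.** *Let $Y=0$, and let $\gamma$ equal a constant $g>0$ on $[0,t_1)$. If $0<t<t_1$ and $\Gamma''(t)>0$, then $\big((\Gamma')^{-1/2}\big)''(t)<0$.*

*Proof.* Write $C=\Phi_{xx}$ and $D=\Phi_{xxx}$. Along $X$, Itô's formula gives
$$dC=-gC^2dt+D\,dw,\qquad dD=-3gCD\,dt+D_x\,dw.$$
Therefore
$$\Gamma''=\mathrm E[D^2-2gC^3],\qquad\Gamma'''=\mathrm E[D_x^2-12gCD^2+6g^2C^4].$$

The density of $X_t$ is proportional to $e^{-x^2/2t+g\Phi}$ [16, Lemma 2.4]. Let $\langle\cdot\rangle$ be the average for this density reweighted by $C^2$. With $z,Q,R$ as in (P3), put
$$c=gC,\qquad\nu=\frac xt+z-g\Phi_x,\qquad U=2z^2-c,$$
$$V=\nu^2-\nu_x+z^2+z_x,\qquad W=z\nu+z^2-Q.$$
Then $c_x=-2zc$, $z_x=Q+c$ and $\nu_x=1/t+Q$. Since $D=-2zC$ and $D_x=2C(U-Q)$,
$$k:=\frac{\Gamma''}{2\Gamma'}=\langle U\rangle,\qquad\frac{\Gamma'''}{2\Gamma'}=\langle8z^4-8z^2Q-32cz^2+2Q^2+4cQ+5c^2\rangle.\tag{8}$$

The logarithmic derivative of the reweighted density is $-(3z+\nu)$. It has Gaussian tails, so integration by parts gives
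$$\langle\phi\nu\rangle=\langle\phi_x-3z\phi\rangle\tag{9}$$
whenever $\phi$ and $\phi_x$ have polynomial growth. Taking $\phi=U\nu$, $\phi=zc$ and $\phi=z^3$ yields
$$\langle U(\nu^2-\nu_x)\rangle=\langle z\nu(4Q+9c-6z^2)\rangle,$$
$$\langle zc\nu\rangle=\langle cQ+c^2-5cz^2\rangle,\qquad\langle z^3\nu\rangle=3\langle z^2(Q+c-z^2)\rangle.$$
The first of these gives
$$\langle\tfrac12UV+RW\rangle=\big\langle z\nu(\tfrac{11}2c-2z^2)+\tfrac12U(z^2+Q+c)+R(z^2-Q)\big\rangle .$$
Substituting the other two and comparing with (8), we obtain
$$\frac{\Gamma'''}{2\Gamma'}=\langle\tfrac12UV+RW\rangle.\tag{10}$$

The functions $U,V,R,W$ are even. For $x\ge0$, (P3) gives $z,\nu,Q,R_x\ge0$, and hence
$$U_x=z(4Q+6c)\ge0,\qquad V_x=2\nu\nu_x+2zQ\ge0,$$
$$W_x=(z\nu)_x+zQ+2zc+\tfrac12R_x\ge0.$$
So all four are nondecreasing in $|x|$, and any two have nonnegative covariance.

Taking $\phi=z$ and $\phi=\nu$ in (9) gives
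$$\langle W\rangle=-k,\qquad\tfrac12\langle V\rangle-\langle R\rangle=2k+\langle Q\rangle,\qquad\langle Q\rangle=k+\langle z\nu+z^2\rangle>k.$$
Since $k>0$, (10) now yields
$$\frac{\Gamma'''}{2\Gamma'}\ge\tfrac12k\langle V\rangle-k\langle R\rangle=k(2k+\langle Q\rangle)>3k^2.$$
This proves the lemma, because $\big((\Gamma')^{-1/2}\big)''=(\Gamma')^{-1/2}\big(3k^2-\Gamma'''/(2\Gamma')\big)$. □

**Lemma 3.2.** *Let $\rho_0$ maximise $\mathcal F(\cdot,0)$. Let $\gamma_0$ be the minimiser at $(\rho_0,0)$, with associated function $\lambda_0$. Then $1-\alpha/\lambda_0(0)\ge1/\kappa$.*

*Proof.* By (3), $1-\alpha/\lambda_0(0)=\chi=\Phi_{xx}(0,0)$. If $\mathcal S=\{0\}$, then $\gamma_0\equiv\beta$ and $\chi=\beta\ge1/\kappa$.

Otherwise let $t_1=\inf(\mathcal S\setminus\{0\})$, and suppose that $t_1>0$. Then $\gamma_0$ equals a constant $g$ on $[0,t_1)$. Also $\Delta(0)=\Delta(t_1)=0$ and $\Delta'(t_1)\le0$.

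If $g=0$, then $\Delta''=\mathrm E\,\Phi_{xxx}(t,X_t)^2>0$ on $(0,t_1)$. This forces $\Delta'(t_1)>0$, a contradiction.

If $g>0$, then $0\in\mathcal S$, so $\Delta'(0)\le0$ as well. The function $\psi=(\Gamma')^{-1/2}-\lambda_0/\sqrt\alpha$ has the opposite sign to $\Delta'$. It is thus nonnegative at $0$ and $t_1$, and by Rolle's theorem it vanishes in between. So it attains its minimum over $[0,t_1]$ at an interior point. There $\big((\Gamma')^{-1/2}\big)'=-g/\sqrt\alpha<0$, so $\Gamma''>0$. As $\lambda_0$ is affine on $[0,t_1]$, Lemma 3.1 gives $\psi''<0$, again a contradiction.

Hence $t_1=0$. The zeros of $\Delta$ accumulate at $0$, so $\Delta'(0)=0$, that is $\chi=\sqrt\alpha/\lambda_0(0)$. Together with $\chi+\alpha/\lambda_0(0)=1$, this gives $\chi=1/(1+\sqrt\alpha)\ge1/\kappa$. □

The next estimate is uniform in the temperature.

**Lemma 3.3.** *Let $A=6(1+\sqrt\alpha)/\alpha$. For every $T>0$ and $0<h\le1/(2A)$,*
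$$F(h,0)\ge F(0)+\frac{h^2}{2\kappa}-Ah^3 .$$

*Proof.* We first bound $\rho_0$. Take $\gamma=\beta1_{[s,\rho]}$ with $\beta(\rho-s)=\min\{\beta\rho,\sqrt{\alpha\rho}\}$. This trial function gives $\mathcal F(\rho,0)\le(1+\sqrt\alpha)\sqrt\rho$. Jensen's inequality gives $F(0)\ge\alpha/2$. Hence $\rho_0\ge8/A^2$.

Put $\epsilon=h^2<\rho_0$. Let $\gamma$ be the minimiser for the radius $\rho_0-\epsilon$ and the field $(h,0)$. Let $\lambda$ be the function associated with $\gamma^\epsilon$, and put $\ell=\lambda(0)$ and $L=\lambda_0(0)$.

By (P3), $\Phi(0,\sqrt s)$ is concave in $s$, as also observed in [1]. So $\Phi(0,h)\ge\mathrm E\,\Phi(0,hZ)$, and (2) gives
$$F(h,0)\ge\mathcal P(\rho_0-\epsilon,\gamma;hZ)=\mathcal P(\rho_0,\gamma^\epsilon;0)+\frac\epsilon2\Big(1-\frac\alpha\ell\Big).\tag{11}$$

The first term of $\mathcal P$ is convex in $\gamma$, and $\gamma_0$ is a minimiser. Moreover,
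$$\frac1\lambda=\frac1{\lambda_0}-\frac{\lambda-\lambda_0}{\lambda_0^2}+\frac{(\lambda-\lambda_0)^2}{\lambda\lambda_0^2}.$$
It follows that
$$\mathcal P(\rho_0,\gamma^\epsilon;0)\ge F(0)+\frac\alpha2\int_0^{\rho_0}\frac{(\lambda-\lambda_0)^2}{\lambda\lambda_0^2}\,dt.\tag{12}$$
If $\ell\ge L$, the claim follows from (11), (12) and Lemma 3.2.

Otherwise write $\ell=(1-x)L$. The function $\lambda_0$ is concave and vanishes at $\rho_0$. So on $[0,x\rho_0/2]$ we have $\lambda\le\ell$ and $(1-x/2)L\le\lambda_0\le L$, and the integrand in (12) is at least $x^2/(4\ell)$. Since $\alpha/\ell=\alpha/L+\alpha x/\ell$, we obtain
$$F(h,0)-F(0)\ge\frac\epsilon{2\kappa}+\frac{\alpha x}{2\ell}\Big(\frac{\rho_0x^2}8-\epsilon\Big).$$
The last term is negative only if $x<Ah\le\frac12$. In that case $\alpha/\ell\le2\alpha/L\le2$, so the term is at least $-x\epsilon\ge-Ah^3$. □

**Theorem 3.4.** *Let $d>1$, $0\le T<d$ and $0<\alpha<(d-1)^2$. There are $m_0,\delta>0$ such that, with probability tending to one,*
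$$f_N([-m_0,m_0])\le f_N([-1,1])-\delta .$$

*Proof.* First let $0<T\le T_1<d$. All constants below will be independent of $T$ in this range. Put
$$P_0=\sup_v\big[F(0,v)-\mathrm{cost}(v)\big],\qquad P_1=\sup_{h,v}\Big[F(h,v)-\frac{h^2}{2d}-\mathrm{cost}(v)\Big].$$
By Lemma 2.4, Theorem 2.2(a) and (7), up to errors that vanish in probability,
$$f_N([-m_0,m_0])\le P_0+dm_0^2/2,\qquad f_N([-1,1])\ge P_1.$$
It therefore suffices to bound $P_1-P_0$ from below by a positive constant.

Since $\kappa\le\max\{T_1,1+\sqrt\alpha\}<d$, Lemma 3.3 gives $P_1\ge F(0)+\delta_1$ for some $\delta_1>0$. Choose $\eta>0$ with $3\eta+n\eta^2/2\le\delta_1/2$. Let $d'=\max_{\mu\ge2}d_\mu<d$, and consider any $v$.

Suppose that $|u_\mu|>\eta$ for some $\mu\ge2$. Moving this coordinate to the first position does not change $F$. So
$$P_1\ge F(0,v)-\mathrm{cost}(v)+\frac{\eta^2}2\Big(\frac1{d'}-\frac1d\Big).$$

Suppose instead that $|u_\mu|\le\eta$ for all $\mu$. The $L^1$ Berry–Esseen bound [7, Chapter 3] gives
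$$W_1(Y_{(0,v)},|v|Z)\le3\sum_\mu|u_\mu|^3/|v|^2\le3\eta.$$
For a standard Gaussian vector $\mathbf g\in\mathbb R^N$,
$$|v|\,\mathbf g\cdot\sigma\le\frac{N|v|^2}2+\frac{(\mathbf g\cdot\sigma)^2}{2N}.$$
The last term is one more Gaussian pattern, which does not change the limit $F(0)$. Hence $F(0,v)\le F(0)+|v|^2/2+3\eta$. As $\mathrm{cost}(v)\ge|v|^2/2-n\eta^2/2$, we get
$$F(0,v)-\mathrm{cost}(v)\le F(0)+\delta_1/2\le P_1-\delta_1/2.$$

This proves the theorem for $0<T\le T_1$, with $m_0$ and $\delta$ independent of $T$. The case $T=0$ follows from (1), by choosing $T$ with $T\log2<\delta/2$. □

At $T=0$, the theorem says that every ground state has $|m_1|>m_0$. At $T>0$, the set $\{|m_1|\le m_0\}$ has Gibbs probability at most $e^{-\beta\delta N}$. By a union bound, Glauber dynamics started in equilibrium then keeps $|m_1|>m_0$, and so keeps the sign of $m_1$, for $e^{\beta\delta N/2}$ steps with high probability.

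## 4 Mean field equations for $d\le\kappa$

We now show that the mean field equations have no retrieval solution when $2\le d<\kappa$, and deduce that there is no barrier when $2\le d\le\kappa$. The key is a scalar inequality. Its first step is the gauge identity of Nishimori [18].

**Lemma 4.1.** *Let $B$ be odd, nondecreasing and bounded, with a bounded continuous derivative. Put $M(x)=\mathrm E\,B(x+Z)$. For $h>0$ and $k\ge1$,*
$$(1+k)\frac{M(h)}h\le k\sqrt{\mathrm E\,B(h+Z)^2}+M'(h).$$

*Proof.* Write $X=h+Z$, $s=h^2$ and $\|B\|^2=\mathrm E\,B(X)^2$. As $B$ is odd, $M(h)=\mathrm E[B(X)\tanh hX]$. By Cauchy–Schwarz, $M(h)^2\le\tau\|B\|^2$, where
$$\tau=\mathrm E\tanh^2hX=1-e^{-s/2}\,\mathrm E\frac1{\cosh hZ}\le1-\frac{e^{-s/2}}{\sqrt{1+s}}.$$
Here we used $\cosh y\le e^{y^2/2}$. We claim that
$$\frac{e^{-s/2}}{\sqrt{1+s}}\ge\frac{1-0.3s}{1+0.7s}.$$
This is trivial for $s\ge10/3$. For smaller $s$, note that both sides equal $1$ at $s=0$. Their logarithmic derivatives are $-\frac{2+s}{2+2s}$ and $-\frac1{(1-0.3s)(1+0.7s)}$. The first is the larger, because
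$$(2+s)(1-0.3s)(1+0.7s)=2+1.8s-0.02s^2-0.21s^3\le2+2s .$$
This proves the claim. Thus $\tau\le s/(1+0.7s)$, and
$$\sqrt{1+0.7s}\;\frac{M(h)}h\le\|B\|.\tag{13}$$

Next, $B'$ is even and nonnegative. So $e^{x^2/2}M'(x)=\mathrm E[B'(Z)\cosh xZ]$ is nondecreasing for $x\ge0$. Integrating from $M(0)=0$ gives $M(h)\le hM'(h)\,\Sigma$, where
$$\Sigma=\frac{e^{s/2}}h\int_0^he^{-x^2/2}dx=\sum_{j\ge0}\frac{s^j}{(2j+1)!!}.$$
For $s<5$ we have $\Sigma\le1+\frac{s/3}{1-s/5}$. Hence
$$\Big(2-\frac1\Sigma\Big)^2\le\Big(1+\frac{5s}{15+2s}\Big)^2=1+\frac{s(150+45s)}{(15+2s)^2}\le1+0.7s,$$
since $7.5-3s+2.8s^2>0$. For $s\ge5$ the same bound holds, because $4<1+0.7s$. By (13),
$$\frac{2M(h)}h-M'(h)\le\Big(2-\frac1\Sigma\Big)\frac{M(h)}h\le\|B\|.$$
This is the case $k=1$. For $k>1$, add $k-1$ times the inequality $M(h)/h\le\|B\|$, which follows from (13). □

**Lemma 4.2.** *Let $\kappa\ge2$. If $\partial_\rho\mathcal F(\rho,u)=0$ and $u_\mu>0$, then $\partial_{u_\mu}\mathcal F(\rho,u)\le u_\mu/\kappa$.*

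*Proof.* Write $Y_u=u_\mu\varepsilon_\mu+Y'$, where $Y'$ is symmetric. By (3),
$$\partial_{u_\mu}\mathcal F=\mathrm E\,\Phi_x(0,u_\mu+Y').$$
This is at most $\beta u_\mu$ by (P1), which settles the case $\kappa=T$.

Now let $\kappa=1+\sqrt\alpha$, so that $\alpha\ge1$. Since $\Delta(0)=\Gamma(0)>0$, Lemma 2.3 shows that $t_0=\min\mathcal S$ is positive. On $[0,t_0)$ we have $\gamma=0$. Therefore $X_{t_0}$ has the law of $Y_u+\sqrt{t_0}Z$, and $\Delta(t_0)=0$ reads $\Gamma(t_0)=\alpha t_0/\lambda(0)^2$.

Apply Lemma 4.1 with
$$B(x)=\mathrm E\,\Phi_x(t_0,\sqrt{t_0}\,x+Y'),\qquad h=u_\mu/\sqrt{t_0},\qquad k=\sqrt\alpha .$$
Then $M(h)=\partial_{u_\mu}\mathcal F$ and $M'(h)=\sqrt{t_0}\,\chi$. Jensen's inequality gives $\|B\|^2\le\Gamma(t_0)$. Dividing by $\sqrt{t_0}$ and using (3), we find
$$(1+\sqrt\alpha)\frac{\partial_{u_\mu}\mathcal F}{u_\mu}\le\frac\alpha{\lambda(0)}+\chi=1.\qquad\square$$

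A retrieval solution would have $\partial_\rho\mathcal F=0$ and $\partial_h\mathcal F=h/d$ with $h>0$. The lemma excludes this when $2\le d<\kappa$. To turn this into a statement about the network, define
$$\varphi(m,v)=\sup_{\rho>0}\ \inf_h\big[\mathcal F(\rho,(h,v))-hm\big],\qquad|m|\le1 .$$

**Lemma 4.3.** *The function $\varphi$ is continuous, and even in $m$ and in each $u_\mu$. For every interval $I$,*
$$g_N(I,v)\to\max_{m\in I}\big[dm^2/2+\varphi(m,v)\big].\tag{14}$$
*If $\kappa\ge2$, then $\varphi(m,v)\le\varphi(m,0)+|v|^2/(2\kappa)$, and $\varphi(m,0)+\kappa m^2/2$ is nonincreasing on $[0,1]$.*

*Proof.* Put $\mathcal B(a,h,v)=\mathcal F(a^2,(h,v))+J(a^2)$. By Theorem 2.2(b), $\mathcal B$ is a limit of free energies whose exponents are linear in $(a,h,v)$. It is therefore jointly convex and Lipschitz. It is even in each field coordinate, and $\mathcal B-|h|$ is bounded in $h$. So
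$$\tilde{\mathcal B}(a,m,v)=\inf_h[\mathcal B(a,h,v)-hm]$$
is convex and Lipschitz in $(a,v)$, and concave and continuous in $m\in[-1,1]$. The function $J(a^2)$ tends to infinity as $a\to0$ and grows quadratically as $a\to\infty$. Hence $\varphi=\max_a[\tilde{\mathcal B}-J(a^2)]$ is attained, and $\varphi$ is continuous.

By Gaussian concentration in $G$ and bounded differences in the fields, the convergence in Theorem 2.2(b) also holds almost surely. The limit is differentiable in $h$, by Lemma 2.3. Apply the Gärtner–Ellis theorem and Varadhan's lemma [8] at radius $a$ and $h=0$. They show that the free energy restricted to $I$, with the term $Ndm_1^2/2$ added, tends to
$$\max_{m\in I}[dm^2/2+\tilde{\mathcal B}(a,m,v)].$$
At finite $N$ this free energy is Lipschitz in $a$, with constant $\|G\|/\sqrt N$.

Now $e^{\beta|y|^2/2}=\mathrm E\,e^{\beta\,\mathbf x\cdot y}$ for a centred Gaussian vector $\mathbf x\in\mathbb R^p$ with covariance $T\cdot\mathrm{Id}$. The variable $|\mathbf x|^2/N$ satisfies a large deviation principle with rate $\beta J$. Taking $y=G\sigma/\sqrt N$ and integrating over the radius by Laplace's method proves (14).

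Let $\kappa\ge2$ and $|m|<1$. Let $a$ be a maximiser for $\varphi(m,v)$, and let $h$ be any minimiser for $\tilde{\mathcal B}(a,m,v)$. Then $\partial_h\mathcal F=m$ at $(a^2,(h,v))$.

A convex function that is touched from above by a differentiable function has the same derivative at that point. At $a$, the function $\tilde{\mathcal B}(\cdot,m,v)$ is touched from above both by $\mathcal B(\cdot,h,v)-hm$ and by $a'\mapsto J(a'^2)+\varphi(m,v)$. Hence $\partial_\rho\mathcal F=0$, and Lemma 4.2 applies. It has two consequences.

- If $\mu\ge2$ and $u_\mu>0$, then the same touching argument gives $\partial_{u_\mu}\tilde{\mathcal B}=\partial_{u_\mu}\mathcal F\le u_\mu/\kappa$.
- If $m>0$, then every minimiser $h$ is positive and satisfies $h\ge\kappa m$. The supergradients of $\tilde{\mathcal B}$ in $m$ are the negatives of these minimisers. So its left derivative in $m$ is at most $-\kappa m$.

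With $a$ held fixed, $\varphi\ge\tilde{\mathcal B}-J(a^2)$, with equality at $(m,v)$. So the upper left Dini derivatives of $\varphi$ obey the same two bounds. A continuous function whose upper left Dini derivative is nonpositive is nonincreasing. Applying this in each $u_\mu$, and then in $m$, proves the two remaining claims. They extend to $|m|=1$ by continuity. □

**Theorem 4.4.** *Let $d\ge2$, $T\ge0$ and $\alpha>0$, and suppose that $T\ge d$ or $\alpha\ge(d-1)^2$. There is a continuous even function $f$ such that, for every interval $I$,*
$$f_N(I)\to\max_{m\in I}f(m)\quad\text{in probability}.$$
*Moreover, $f(m)+(\kappa-d)m^2/2$ is nonincreasing on $[0,1]$.*

*Proof.* Let $T>0$. Since $\kappa\ge d\ge d_\mu$, we have $\mathrm{cost}(v)\ge|v|^2/(2\kappa)$. By Lemma 4.3, the two suprema in Lemma 2.4 coincide and are attained at $v=0$. The theorem follows, with $f(m)=dm^2/2+\varphi(m,0)$.

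If $T=0$, then $\alpha\ge(d-1)^2$, and $\kappa=1+\sqrt\alpha$ at all small temperatures. By (1), the functions $f$ at temperatures $T'<T''$ differ by at most $T''\log2$. They therefore converge uniformly as the temperature tends to zero. By (1) again, the limit has the stated properties. □

When $2\le d<\kappa$, it follows that $m_1\to0$ in probability under the Gibbs measure, and for ground states. This equilibrium statement needs only part (a) of Theorem 2.2. Indeed, Lemma 4.2 at a maximising $\rho$ gives $F(u)\le F(0)+|u|^2/(2\kappa)$. One then bounds $g_N$ near an overlap $m$ by Chebyshev's inequality with the field $h=\kappa m$, and applies Lemma 2.4.

Theorem 3.4 and the symmetry $\sigma\mapsto-\sigma$ give retrievability, with $I=[0,m_0]$ and $I'=[m_0,1]$. Theorem 4.4 excludes it, because $f$ is nonincreasing on $[0,1]$. We have proved our main result.

**Corollary 4.5.** *In the network of Section 2, let $d\ge2$, $\alpha>0$ and $T\ge0$. The pattern $\xi^1$ is retrievable if and only if $T<d$ and $\alpha<(d-1)^2$. Its storage capacity at every temperature $0\le T<d$ is*
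$$\alpha_c(d)=(d-1)^2.\qquad\square$$

Since $(d-1)^2\ge d^2/4$ for $d\ge2$, this proves the bound $\alpha_c(d)>0.138\,d^2$ of [10] without replica symmetry. It also shows that $\alpha_c(d)/d^2\to1$ as $d\to\infty$.

The replica symmetric equations do not give this threshold. At $T=0$ they have a retrieval solution when, for some $y>0$,
$$\sqrt{2\alpha}=\frac2{\sqrt\pi}\Big(d\int_0^1e^{-y^2s^2}ds-e^{-y^2}\Big);$$
see [10, Equation (18)]. By concavity, $1-e^{-y^2s^2}\ge s^2(1-e^{-y^2})$. So for $d\ge3$ the supremum of the bracket is its limit $d-1$ as $y\to0$. These equations therefore lose the pattern at $\frac2\pi(d-1)^2$, whereas the network keeps it up to $(d-1)^2$.

## 5 Conclusion

For the strongest pattern of a Hopfield network with independent unbiased binary patterns, of fixed degree $d\ge2$, the retrieval region is the rectangle $T<d$, $\alpha<(d-1)^2$. The thresholds for equilibrium retrieval and for metastable retrieval coincide.

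Retrieval here means a positive overlap protected by a barrier. We have not shown that the overlap is close to one, nor studied convergence of the dynamics from a corrupted input. For real weights $1<d<2$ we have proved only that the capacity is at least $(d-1)^2$, and we make no claim for $d=1$. It would also be interesting to find the thresholds of the weaker strong patterns, and to allow a number of strong patterns proportional to $N$.
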